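\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sbar}{\overline{\sigma}_b}

\begin{document}
\title{A Short Proof of the Latency Theorems for\\ Array BP-XOR Coded Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arslan derived the expected end-to-end latency of distributed matrix multiplication with array BP-XOR codes through a sequence of Gaussian approximations. We give a short proof with no approximation, in the same model: exponential task times, a fixed maximum symbol degree, and a prescribed charge for decoding. It consists of one classical inequality for order statistics, used at two thresholds, and a count of symbol occurrences. When the number of stragglers is linear in the cluster size, we obtain Arslan's upper bound for all sufficiently large clusters. In the sublinear regime, with a fixed number of processors per node and at least two at the master, we obtain his formula in the sense that the ratio of its two sides tends to one. We also show that their difference does not tend to zero.
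\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{computation} spread over many machines can be held up by a few slow ones, known as \emph{stragglers}. Coded computation adds redundant tasks so that the slowest results are not needed \cite{Lee}. For matrix products, this has been done with product codes \cite{LSR} and polynomial codes \cite{Yu}, among others. The redundancy has a price at the master node, which must encode and decode. Arslan \cite{Arslan} proposed to reduce that price with sparse array codes, in a cluster whose nodes have many processors each. His main results are two expressions for the end-to-end latency, one for a sublinear and one for a linear number of stragglers \cite[Theorems IV.3 and IV.4]{Arslan}. They are the subject of this paper.

\subsection{Array Codes and Latency Analysis}

Array BP-XOR codes were introduced by Wang \cite{Wang}. They recover from the loss of whole columns by Belief Propagation (BP), also called peeling. Paterson, Stinson and Wang \cite{PSW} counted symbol occurrences to bound the length of such codes when they are Maximum Distance Separable (MDS). Arslan \cite{AsyMDS} extended the count to asymptotically MDS codes, whose columns may be longer and unequal.

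In a hierarchical cluster, the waiting time is an order statistic of node times, each of which is itself an order statistic. The analysis in \cite[Appendices C and D]{Arslan} follows these two levels. It replaces each node time by a Gaussian, applies an approximate formula for normal order statistics, and expands the normal quantile function. For unequal nodes it then estimates the mean and variance of a mixture. The errors of the approximations are not bounded. We know of no other proof of the two theorems.

The closest related analysis is that of Park \emph{et al.} \cite{Park}, for a different hierarchical code. They pool the processors of all nodes, bounding the latency from below by pooled order statistics and from above by the slowest processor. They also derive a finer upper bound from Hoeffding's inequality.

\subsection{Motivation and Contributions}

Our proof never uses the distribution of a node time. If a code tolerates $t$ stragglers, then the master can be kept waiting only while at least $t+1$ processors are still running. The waiting time beyond any threshold is therefore at most the total running time of all processors beyond that threshold, divided by $t+1$. The mean of this total is a sum of exponential integrals.

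The inequality just described is not new. It is due to Lai and Robbins \cite{LR} for maxima, and its form for general order statistics appears in the work of Bertsimas, Natarajan and Teo \cite{BNT}. Xiang \emph{et al.} \cite{Xiang} used bounds of this type for coded storage. Our contribution is to show that, with the occurrence count of \cite{PSW}, it replaces the whole Gaussian analysis. In the model of \cite{Arslan}, and for a fixed maximum degree, we obtain the following.
\begin{itemize}
\item The sublinear-regime formula holds as a ratio asymptotic when the number of processors per node is fixed and the master has at least two (Theorem \ref{thm:sub}). We give the exact condition under which the number of processors per node may grow. The formula does not hold up to a bounded additive error (Remark \ref{rem:add}).
\item The linear-regime bound holds as stated in \cite{Arslan} for all large clusters, with arbitrary column lengths and degrees (Theorem \ref{thm:lin}). For maximum degree at least two, the required size is explicit.
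\end{itemize}

Section \ref{sec:model} describes the model, and Section \ref{sec:codes} gives the counting bound. Section \ref{sec:lat} contains the proofs of the two theorems. Section \ref{sec:num} compares our estimate with published simulations, and Section \ref{sec:conc} concludes. The appendices treat two side results on which the main proofs do not depend.

\section{Coded Computation System Model}\label{sec:model}

We use the model of \cite{Arslan}. The task is to compute $\mathbf{A}^\intercal\mathbf{B}$ for $\mathbf{A}\in\mathbb{F}^{s\times k}$ and $\mathbf{B}\in\mathbb{F}^{s\times b}$. The $kb$ entries of the product are the \emph{source symbols}. There are $n=k+t$ nodes, with $t\ge1$. Node $i$ has $b_i\ge1$ processors, and $b'=\frac1n\sum_i b_i$. Each processor computes one \emph{coded symbol}, which is the sum of a nonempty set of source symbols. The size of that set is its \emph{degree}. We write $\sigma_i$ for the largest degree at node $i$, and $\sigma=\max_i\sigma_i$.

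Processor $j$ of node $i$ performs $d_{ij}$ dot products, where $1\le d_{ij}\le\sigma_i$. This includes the worst case $d_{ij}=\sigma_i$. Its running time $T_{ij}$ is exponential with mean $d_{ij}/\mu$, and these times are independent. Node $i$ finishes at time $Y_i=\max_jT_{ij}$, and $Y_{k:n}$ denotes the $k$th smallest of the $Y_i$.

All encoding is done in the cluster and communication is accounted for separately. The latency is thus
\begin{equation}\label{eq:T}
T=T_c+T_d,\qquad T_c=\min_{S\in\mathcal S}\ \max_{(i,j)\in S}T_{ij},
\end{equation}
where $\mathcal S$ is the family of decodable sets of processors and $T_d$ is the decoding time. Any $k$ complete nodes will be decodable, so $T_c\le Y_{k:n}$.

The master has $\rho$ processors, each $c$ times as fast as a cluster processor. The model shares $W$ decoding operations evenly among them, which takes mean time $WH_\rho/(c\rho\mu)$. Here $H_m=\sum_{l=1}^m1/l$, and we recall that the $r$th smallest of $m$ independent unit exponentials has mean $H_m-H_{m-r}$. The convention of \cite{Arslan} is to charge $W=\sigma kb'$ operations and to write $\log\rho$ for $H_\rho$, so that
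\begin{equation}\label{eq:D}
\E[T_d]=D:=\frac{\sigma kb'}{c\rho\mu}\log\rho .
\end{equation}
We adopt \eqref{eq:D} in the theorems. Their proofs bound $T_c$ alone, so they apply equally with $H_\rho$ in place of $\log\rho$. Remark \ref{rem:dec} dispenses with the convention. Logarithms are natural, and $x^+=\max\{x,0\}$.

\section{Array BP-XOR Codes}\label{sec:codes}

The coded symbols of node $i$ form the $i$th \emph{column} of the code. At each step, BP chooses a coded symbol with exactly one unknown summand and solves for that summand. By an $[n,k,t,b,b']$ \emph{array BP-XOR code} we mean an assignment with $b'\ge b$ for which BP recovers all source symbols from any $k$ columns. The code is \emph{MDS} if every $b_i$ equals $b$. The asymptotically MDS codes of \cite{Arslan,AsyMDS} are also required to satisfy $b'/b\to1$ as $b\to\infty$. We do not need that requirement.

The only fact about these codes that we use is the basic count from \cite{PSW}.

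\begin{lemma}\label{lem:count}
In an $[n,k,t,b,b']$ array BP-XOR code, every source symbol occurs in at least $t+1$ columns. Consequently
\begin{equation}\label{eq:count}
kb(t+1)\le\sigma nb'.
\end{equation}
\end{lemma}

\begin{proof}
A source symbol confined to $t$ columns could not be recovered from the other $k$. Hence there are at least $kb(t+1)$ occurrences in total, and each of the $nb'$ coded symbols accounts for at most $\sigma$ of them.
\end{proof}

The block length bound \cite[Theorem III.1]{Arslan} is a refinement of \eqref{eq:count}. For completeness, Appendix \ref{app:len} derives it in a few lines.

\section{End-to-End Latency Analysis}\label{sec:lat}

\subsection{A Threshold Inequality}

\begin{lemma}\label{lem:thr}
For every $\tau\ge0$,
\begin{equation}\label{eq:thr}
\mu\,\E[Y_{k:n}]\le\tau+\frac1{t+1}\sum_{i=1}^n\sigma_ib_i\,e^{-\tau/\sigma_i}.
\end{equation}
\end{lemma}

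\begin{proof}
At least $n-k+1=t+1$ nodes have $Y_i\ge Y_{k:n}$, and each of them has a processor with $T_{ij}\ge Y_{k:n}$. Therefore
\[
(t+1)(\mu Y_{k:n}-\tau)\le\sum_{i,j}(\mu T_{ij}-\tau)^+ .
\]
Take expectations and use
\[
\E(\mu T_{ij}-\tau)^+=\int_\tau^\infty e^{-x/d_{ij}}\,dx\le\int_\tau^\infty e^{-x/\sigma_i}\,dx=\sigma_ie^{-\tau/\sigma_i}.\qedhere
\]
\end{proof}

Independence plays no part in this lemma. Choosing $\tau=\sigma\log\frac{nb'}{t+1}$ and using $\sigma_i\le\sigma$, we get, for every code,
\begin{equation}\label{eq:log}
\E[T_c]\le\E[Y_{k:n}]\le\frac\sigma\mu\left(1+\log\frac{nb'}{t+1}\right)\le\frac\sigma\mu\bigl(1+\log(kb')\bigr).
\end{equation}
The last step holds because $n=k+t\le k(t+1)$.

\subsection{Sublinear Regime}

The following is \cite[Theorem IV.3]{Arslan}, with a precise meaning for the sign $\approx$ used there. We write $f\sim g$ if $f/g\to1$.

\begin{theorem}\label{thm:sub}
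Fix $\sigma$, $c$, $\mu$ and $\rho\ge2$, and consider MDS array BP-XOR codes of maximum degree $\sigma$ with $k\to\infty$. If $b$ is fixed, then
\begin{equation}\label{eq:sub}
\E[T]\sim\frac{\sigma kb}{c\rho\mu}\log\rho+\frac\sigma\mu\log b+\frac{b^{\sigma-1}}\mu\sqrt{2\log\frac nt}.
\end{equation}
If $b$ varies with $k$, then \eqref{eq:sub} holds if and only if $b^{\sigma-2}\sqrt{\log(n/t)}=o(k)$.
\end{theorem}

\begin{proof}
Here $b'=b$, so $D$ is the first term of \eqref{eq:sub}, a positive constant times $kb$. By \eqref{eq:log},
\[
0\le\E[T]-D\le\frac\sigma\mu\bigl(1+\log(kb)\bigr)=o(D).
\]
The second term of \eqref{eq:sub} is also $o(D)$. Thus \eqref{eq:sub} holds exactly when its third term is $o(kb)$, which is the stated condition. For fixed $b$ the condition is met, since $n/t\le k+1$.
\end{proof}

\begin{remark}\label{rem:add}
The sign $\approx$ cannot be read additively. For fixed $b$, the last two terms of \eqref{eq:sub} are $O(\sqrt{\log k})$. However, Appendix \ref{app:low} shows that $\E[T]-D\ge\mu^{-1}\log(k/\sigma)$ when $k>\sigma^2$. The true second-order term therefore has the order $\log k$ given by \eqref{eq:log}.
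\end{remark}

\subsection{Linear Regime}

Now let $n=(1+\xi)k$ with $\xi>0$, and put $\lambda=n/t=(1+\xi)/\xi$. As in \cite{Arslan}, define $x_i=\sigma_i\log b_i$ and
\[
\sbar=\sqrt{\frac{n(\max_ix_i-\min_ix_i)^2}{4}+\frac1n\sum_{i=1}^nb_i^{2(\sigma_i-1)}}.
\]
The following is \cite[Theorem IV.4]{Arslan}.

\begin{theorem}\label{thm:lin}
Fix $\sigma\ge1$ and $\xi>0$. There is a $k_0=k_0(\sigma,\xi)$ such that every $[n,k,t,b,b']$ array BP-XOR code with maximum degree $\sigma$, $n=(1+\xi)k$ and $k\ge k_0$ satisfies
\begin{equation}\label{eq:lin}
\E[T]\le\frac{\sigma kb'}{c\rho\mu}\log\rho+\frac\sigma\mu\log b'+\frac{\sbar}\mu\sqrt{2\log\frac{1+\xi}\xi}.
\end{equation}
If $\sigma\ge2$, it suffices that $kb\ge\sigma(\sigma+1)\lambda^2/\sqrt{2\log\lambda}$, and the bound then holds even if the master waits for $k$ complete nodes.
\end{theorem}

\begin{proof}
The first term of \eqref{eq:lin} is $\E[T_d]$, so we must bound $\E[T_c]$ by the other two. By the Cauchy--Schwarz inequality,
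\[
\sbar\ge\frac1n\sum_ib_i^{\sigma_i-1}\ge1.
\]

Let $\sigma\ge2$, and take $\tau=\sigma\log b'$ in Lemma \ref{lem:thr}. The $i$th summand in \eqref{eq:thr} becomes $\sigma_ib_i(b')^{-\sigma/\sigma_i}$. This is at most $\sigma b_i^{\sigma_i-1}/b'$ if $\sigma_i\ge2$, and at most $b_i/(b')^2$ if $\sigma_i=1$. The sum is therefore at most $(\sigma n\sbar+n)/b'$. Using $\sbar\ge1$ and then \eqref{eq:count}, we obtain
\begin{equation}\label{eq:key}
\mu\,\E[Y_{k:n}]-\sigma\log b'\le\frac{(\sigma+1)n}{(t+1)b'}\,\sbar\le\frac{\sigma(\sigma+1)\lambda^2}{kb}\,\sbar .
\end{equation}
The stated condition on $kb$ makes the right side at most $\sbar\sqrt{2\log\lambda}$, as required.

If $\sigma=1$, the code is plain replication. By Lemma \ref{lem:count} we may select $t+1$ copies of each source symbol. The first of these arrives after an exponential time of rate $(t+1)\mu$, and $T_c$ is at most the largest of these $kb$ independent times. Hence
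\[
\mu\,\E[T_c]\le\frac{H_{kb}}{t+1}\le\log b'+\frac{1+\log k}{\xi k}.
\]
For large $k$, the last term is below $\sqrt{2\log\lambda}\le\sbar\sqrt{2\log\lambda}$.
\end{proof}

For $\sigma\ge2$, inequality \eqref{eq:key} is stronger than \eqref{eq:lin}, because the coefficient of $\sbar$ tends to zero.

\begin{remark}\label{rem:dec}
Theorem \ref{thm:lin} does not rely on writing $\log\rho$ for $H_\rho$. BP solves only $kb$ coded symbols, each with fewer than $\sigma$ subtractions, so $W=\sigma kb$ arithmetic operations suffice. Charge these with the exact factor $H_\rho$. As in \cite{Arslan}, we do not charge for finding the peeling order. Then \eqref{eq:log} gives, for every code,
\begin{equation}\label{eq:exact}
\E[T]\le\frac{\sigma kb}{c\rho\mu}H_\rho+\frac\sigma\mu\log b'+\frac\sigma\mu\left(1+\log\frac n{t+1}\right).
\end{equation}
Fix $\sigma$, $\xi$, $c$, $\mu$ and $\rho\ge2$. The last term of \eqref{eq:exact} is then bounded, while \eqref{eq:count} gives $b'/b\ge k/(\sigma\lambda)\to\infty$. So for large $k$, the right side of \eqref{eq:exact} is smaller than the first two terms of \eqref{eq:lin}.

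The same estimate on $b'$ shows that the first term of \eqref{eq:lin} has order at least $k^2b$. Thus \eqref{eq:lin} by itself does not give a latency linear in the size $kb$ of the product, which is the order optimality asserted in \cite{Arslan}. Inequality \eqref{eq:exact} does give $\E[T]=O(kb)$ in both regimes, provided that $\log b'=O(kb)$.
\end{remark}

\section{Numerical Results}\label{sec:num}

Table \ref{tab} compares the middle bound in \eqref{eq:log} with the simulated cluster times for MDS array codes reported in \cite[Table VI]{Arslan}. The bound exceeds each reported value by less than $\sigma/\mu$. Both grow by about $\sigma\log10\approx16$ when $k$ is multiplied by ten. For the same parameters, the third term of \eqref{eq:sub} is larger than $10^{12}$.

\begin{table}[h]
\centering
\caption{Expected Cluster Time for $b=100$, $\sigma=7$, $t=6$ and $\mu=1$}\label{tab}
\begin{tabular}{c|c|c}
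\hline
$k$ & Simulation in \cite{Arslan} & $\frac\sigma\mu\bigl(1+\log\frac{nb}{t+1}\bigr)$\\
\hline\hline
100 & 51.5 & 58.3\\
1000 & 67.5 & 74.0\\
10000 & 83.6 & 90.1\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For exponential task times and a fixed maximum degree, the latency theorems of \cite{Arslan} follow from one threshold inequality and one count, apart from a direct computation for replication codes. The linear-regime bound holds as stated for large $k$. The sublinear-regime formula holds as a ratio asymptotic under the conditions of Theorem \ref{thm:sub}, but not additively. The even sharing of decoding work among the processors of the master remains an assumption of the model.

\appendices

\section{The Block Length Bound}\label{app:len}

Let $\sigma'=\sigma b'/b$ and $\Delta=b(k-\sigma')+\sigma-1$. Suppose that $\Delta>0$, that is, $\sigma(b'-1)<bk-1$. The bound of \cite[Theorem III.1]{Arslan}, which first appeared in \cite{AsyMDS}, is
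\begin{equation}\label{eq:len}
n\le k+\sigma-1+\left\lfloor\frac{b\bigl(k(\sigma'-\sigma)+(\sigma-1)\sigma'\bigr)-(\sigma-1)(3\sigma/2-1)}{\Delta}\right\rfloor .
\end{equation}
The argument below is the double count of \cite{PSW,AsyMDS}. Sorting the degrees makes the accounting of low-degree symbols exact.

\begin{proof}
List the coded symbols in order of degree, $g_1\le\dots\le g_{nb'}$, and delete the first $t$. At least $k$ columns remain intact, so BP succeeds. Its first $j$ steps use $j$ distinct coded symbols, all of whose summands lie among the first $j$ source symbols recovered. Hence $g_{t+j}\le j$ for $1\le j\le\sigma$, where we note that $\sigma\le kb$. In particular $g_1=\dots=g_t=1$. By Lemma \ref{lem:count},
\[
kb(t+1)\le\sum_lg_l\le\sigma nb'-t(\sigma-1)-\frac{\sigma(\sigma-1)}2 .
\]
With $t=n-k$, this reads $n\Delta\le kb(k-1)+(\sigma-1)(k-\sigma/2)$. Subtracting $(k+\sigma-1)\Delta$ from the right side leaves the numerator in \eqref{eq:len}. Since $n$ is an integer, \eqref{eq:len} follows.
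\end{proof}

\section{The Lower Bound in Remark \ref{rem:add}}\label{app:low}

Consider an MDS array BP-XOR code with $k>\sigma^2$. Inequality \eqref{eq:count} with $b'=b$ gives
\[
t(k-\sigma)\le(\sigma-1)k<\sigma(k-\sigma),
\]
so $t+1\le\sigma$, as was known from \cite{PSW}. A decodable set contains at least $kb$ of the $nb$ processors. The variables $T_{ij}/d_{ij}\le T_{ij}$ are independent exponentials of rate $\mu$, and $T_c$ is at least the $(kb)$th smallest of them. Therefore
\[
\mu\,\E[T_c]\ge H_{nb}-H_{tb}\ge\log\frac{nb+1}{tb+1}\ge\log\frac n{t+1}\ge\log\frac k\sigma .
\]
Such codes exist for arbitrarily large $k$. For example, the $k+1$ one-symbol columns $v_1,\ v_1+v_2,\ \dots,\ v_{k-1}+v_k,\ v_k$ form one with $b=t=1$ and $\sigma=2$.

\end{document}
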